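# JAMMED NECKLACES: HOW FEW CLASS VECTORS CAN LOCK AT A SMALL ANGLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-sided spread regularizer pushes apart the pairs of unit vectors whose cosine exceeds a level. It can fail by jamming: the closest pairs lock one another in place although a much better configuration exists. We determine how few vectors this takes. For every fixed $c\in(0,1)$, the smallest infinitesimally jammed spherical code in $\mathbb R^D$ with largest cosine at least $c$ has

$$D\exp\big((\log D)^{1/2+o(1)}\big)$$

points. The smallest earlier examples that we know have order $D^2$. For the upper bound we place layers of Reed–Solomon codewords around a circle and prove that consecutive layers lock. For the lower bound we show that almost all contacts of a large ball packing with a dense contact graph are nearly perpendicular to any given direction. It follows that with only $D^{1+o(1)}$ vectors, where the optimal largest cosine tends to $0$, the Tammes problem has local optima with cosine arbitrarily close to $1$. The squared-hinge loss of AGI-TPT then has spurious local minima at levels arbitrarily close to $1$.

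## 1 INTRODUCTION

Several calibration methods for vision–language models spread $N$ class vectors over the unit sphere of $\mathbb R^D$. AGI-TPT (Anonymous, 2027) does so with the loss

$$\mathcal L_c(T)=\frac1{N^2}\sum_{i\ne j}\big[\mathrm{ReLU}(s_{ij}-c)\big]^2,\qquad s_{ij}=\langle t_i,t_j\rangle .$$

This loss has a zero exactly when the level $c$ is at least $c^\star(N,D)$, the optimal largest cosine in the Tammes problem. That paper proves that, at every level $c\ge-1/(N-1)$, a local minimizer of rank below $D$ is a zero. It leaves full rank open.

The broader question is whether pushing the closest pairs apart must lead to good separation. One might expect a generous level to guarantee it. For $N$ polynomial in $D$ we have $c^\star=o(1)$, so a level such as $0.99$ leaves almost the whole sphere empty. Counting points the same way. A locked vector needs $D$ neighbours. If they all have cosine $c$ and the vectors form a tight frame, then $c^2D\le\sum_j s_{ij}^2=N/D$, so $N\ge c^2D^2$. The root system $D_n$ shows that a quadratic number suffices at cosine $1/2$ (Cohn et al., 2011).

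The true number is much smaller than this count suggests. It is below $D^{1+\varepsilon}$ for every $\varepsilon>0$, yet above $D$ times any power of $\log D$.

**Contributions.**

- *Nearly linear jammed codes.* In every large dimension, $D^{1+o(1)}$ vectors can jam at an arbitrarily small fixed angle (theorem 1).
- *A matching lower bound.* Somewhat fewer vectors can jam to first order only at cosine $o(1)$ (theorem 2).
- *Consequences for the loss.* Above this threshold, full-rank spurious minima occur at levels arbitrarily close to $1$ (corollary 3).

## 2 SETUP, AND THE SIZE OF THE SMALLEST TRAP

**Codes and motions.** A *code* $T=(t_1,\dots,t_N)$ consists of distinct unit vectors. Its largest cosine is $c(T)=\max_{i\ne j}s_{ij}$, and the pairs attaining it are its *contacts*. A *motion* is a family $y_i\perp t_i$ such that

$$\dot s_{ij}:=\langle y_i,t_j\rangle+\langle y_j,t_i\rangle\le0\quad\text{at every contact.}$$

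The code is *infinitesimally jammed* if it spans $\mathbb R^D$ and every motion is a rotation, meaning $y_i=Rt_i$ with $R$ skew-symmetric. Such a code is a local optimum of the Tammes problem: the largest cosine grows at least linearly with the distance from its rotations (appendix D.2).

**Theorem 1** (Construction; proof in appendices B–D). *There are absolute constants $C,D_0$ with the following property. For every $D\ge D_0$ and every odd $n\ge11$, there is an infinitesimally jammed code in $\mathbb R^D$ with*

$$c(T)>\cos\frac{2\pi}{n},\qquad N\le nD\exp\big(C\sqrt{\log D\,\log\log D}\big).$$

**Theorem 2** (Lower bound; proof in appendix A). *Fix $\gamma\in(0,\frac12)$ and let $D$ be large. Every infinitesimally jammed code in $\mathbb R^D$ with $N\le D\exp((\log D)^{1/2-\gamma})$ satisfies $c(T)\le\exp(-(\log D)^{1/2-\gamma})$.*

Together these give the formula in the abstract.

**Corollary 3** (Spurious minima at generous levels; proof in appendix D.2). *Fix $c_0<1$. Let $D$ be large and*

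$$D\exp\big(2C\sqrt{\log D\,\log\log D}\big)\le N\le e^{D/8}.$$

*Then $c^\star(N,D)\le\sqrt{2\log N/D}$, but the Tammes problem has a local optimum with largest cosine in $(c_0,1)$. For all $c$ in some open subinterval of $(c_0,1)$, the loss $\mathcal L_c$ has both a zero and a local minimizer of positive loss.*

## 3 WHY FEW VECTORS CANNOT JAM AT A SMALL ANGLE

**Jamming needs many contacts across every cut.** Otherwise one side could rotate against the other.

**Lemma 4** (Cuts; proof in appendix A.1). *Let $T$ be infinitesimally jammed, with $c(T)>0$ and $D\ge18$. Every vector has at least $D$ contacts. Every set of $s\le N/2$ vectors has at least $sD^2/(5N)$ contacts with its complement.*

**Dense contacts cannot cross a slab.** The next statement holds in any dimension and does not assume jamming.

**Proposition 5** (Slabs; proof in appendix A.3). *Fix $\gamma\in(0,1]$. Let $\delta>0$ be small enough, and let $\log N\ge(\log\frac1\delta)^{2+\gamma}$. Take $N$ points with all mutual distances in $[\sqrt2,1/\delta]$, and a unit vector $e$. At most $\delta N^2$ ordered pairs satisfy both $\|x-y\|=\sqrt2$ and $\langle e,y-x\rangle\ge\delta$.*

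When $N/D$ is small, these two facts force every linear function to be nearly constant on most of the code. The code then lies in an open hemisphere, where it can expand. This is the proof of theorem 2.

## 4 THE NECKLACE: LOCK NEIGHBOURING LAYERS, THEN CLOSE THE CIRCLE

By proposition 5, dense contacts can only carry us across a thin slab. We therefore go around a circle in many short steps.

### 4.1 Step 1: layers that lock

**Parameters.** For an integer $r$, put $k=60r$ and let $q$ be the least power of $2$ with $q\ge k^k$. Take the least $r$ for which $q^r\ge D$. Then $r\to\infty$ and $\log q=O(\sqrt{\log D\log\log D})$. Put $m=D-1-q(q-1)$, so that $2\le m\le q^r$.

**Vectors of polynomials.** Let $\mathcal G$ be the additive group of polynomials over $\mathbb F_q$ of degree at most $k$. Let $\Omega$ be the set of its characters

$$\chi_{a,\xi}(g)=(-1)^{\mathrm{Tr}(\xi g(a))},\qquad a\in\mathbb F_q,\ \xi\in\mathbb F_q^* .$$

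In $W=\mathbb R^\Omega$ define $w_g=q^{-1/2}(\chi(g))_{\chi\in\Omega}$. Then

$$\langle w_g,w_{g'}\rangle=\#\{a:g(a)=g'(a)\}-1 .$$

Let $v_1,\dots,v_m\in\mathbb R^{m-1}$ be a regular simplex with $\langle v_j,v_l\rangle=\delta_{jl}-1/m$.

**Cells and layers.** Fix a monic irreducible $f_0$ of degree $r$ and distinct polynomials $g_1,\dots,g_m$ of degree below $r$. Let $(a_\nu)$ run through $\mathbb F_q^*$ with period $q-1$. Let $\mathcal M$ be the space of multiples of $f_0$ of degree below $k$. Given $M\subset\mathcal M$, define *cells* and *layers* by

$$V_{\nu,j}=a_\nu X^{k-r}f_0+g_j+M,\qquad Z_\nu=\{(w_g,\sqrt r\,v_j):1\le j\le m,\ g\in V_{\nu,j}\}.$$

The layers lie in $Z=W\oplus\mathbb R^{m-1}$, which has dimension $D-2$. Put

$$\zeta=q-1+r-r/m,\qquad\kappa=k-1-r/m,\qquad\mu=\kappa/\zeta .$$

Every layer vector has squared norm $\zeta$. If $z,z'$ come from $g\ne g'$ and $h=g+g'$, then

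$$\langle z,z'\rangle=\#\{a:h(a)=0\}+r\,\mathbf 1[f_0\mid h]-1-r/m\ \le\ \deg h-1-r/m. \tag{1}$$

Thus inner products are at most $\kappa-1$ within a layer, and at most $\kappa$ between layers with different $a_\nu$. Equality with $\kappa$ means that $h$ lies in the set

$$S=\{h:\deg h=k,\ h\text{ is a constant times a product of distinct members of }\{X-a\}_{a}\cup\{f_0\}\}.$$

For such a pair in consecutive layers we write $z\sim z'$.

**Proposition 6** (Consecutive layers lock; proof in appendix C). *For large $D$ there is a set $M$ with $|M|\le q^{O(1)}$ such that the following hold for every $\nu$.*

(i) *$Z_\nu$ affinely spans $Z$. If $B$ is linear and $Bz+b\in\mathbb Rz$ for all $z\in Z_\nu$, then $B$ is scalar and $b=0$.*

(ii) *The pairs $z\sim z'$ in $Z_\nu\times Z_{\nu+1}$ carry positive weights $\omega$, with all row and column sums $1$, such that $\sum_{z'}\omega_{zz'}z'=\mu z$ and $\sum_z\omega_{zz'}z=\mu z'$.*

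(iii) *Suppose $y:Z_\nu\to Z$ and $y':Z_{\nu+1}\to Z$ satisfy $\langle y(z),z'\rangle+\langle y'(z'),z\rangle=0$ whenever $z\sim z'$. Then there are a matrix $A$ and vectors $b,b'$ with*

$$y(z)=Az+b-\frac{\langle b',z\rangle}{\kappa}z,\qquad y'(z')=-A^\top z'+b'-\frac{\langle b,z'\rangle}{\kappa}z'. \tag{2}$$

### 4.2 Step 2: closing the circle

Put $L=n(q-1)$, which is odd. Let $\phi=2\pi/L$ and $p_\nu=(\cos\nu\phi,\sin\nu\phi)$. Define $\alpha>0$ by

$$\alpha^2\cos\phi+\kappa=\alpha^2\cos(2\pi/n)+\zeta . \tag{3}$$

The *necklace* is the set

$$\{(\alpha p_\nu,z):\nu\in\mathbb Z/L,\ z\in Z_\nu\}\subset\mathbb R^D,$$

rescaled to the unit sphere. It has $Lm|M|\le nDq^{O(1)}$ points.

We have $\alpha^2(1-\cos\phi)=O(1/q)<1$, uniformly in $n$. By (1), the largest inner product before rescaling is therefore the common value in (3). Its right side shows that the largest cosine exceeds $\cos(2\pi/n)$. There are two kinds of contact:

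- *Short contacts* join $z\sim z'$ in consecutive layers.
- *Long contacts* join $(\alpha p_\nu,z)$ to $(\alpha p_{\nu+q-1},z)$.

### 4.3 Why each part is there

The short contacts keep consecutive layers from turning against each other, and they resist an expansion of the circle. The long contacts resist its contraction. Odd length rules out a deformation that alternates from layer to layer. The simplex supplies almost all of the dimension, at a cost of only $q^{O(1)}$ points per dimension in each layer. The count in section 1 does not apply because the necklace is far from a tight frame.

## 5 RELATED WORK

**Jamming.** Cohn et al. (2011) developed the rigidity theory of spherical codes and proved that the root systems $D_n$, $n\ge4$, are infinitesimally jammed. These have $2D(D-1)$ points in $\mathbb R^D$. We know of no earlier jammed family with $o(D^2)$ points and cosine bounded below by a positive constant. The use of a positive stress to turn contact inequalities into equalities is from tensegrity theory (Roth & Whiteley, 1981). The preprint arXiv:2612.21204 shows that jamming and infinitesimal jamming can differ. Dennis & Corwin (2022) construct stable Euclidean packings of low density in fixed dimension.

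**Class geometry.** The frame potential has no spurious local minima (Benedetto & Fickus, 2003). Corollary 3 shows how differently its one-sided version can behave. Rankin (1955), Balla (2023) and Alcala et al. (2026) study global optima up to and beyond $2D$ points.

**Techniques.** The layers are subsets of Reed–Solomon codes. Counting split polynomials in residue classes by Weil's bound is standard in that subject (Cheng & Wan, 2007). The tensor moment inequalities in appendix A are in the spirit of Sidelnikov (1974). The passage from many copies of a bipartite pattern to a dense rectangle is the sifting argument of Kelley et al. (2024). Appendix C uses the Nyström extension of a sampled kernel.

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** The results are asymptotic and concern free vectors, so they give no bound at CLIP's dimensions. Corollary 3 produces intervals of bad levels. It does not treat every level, in particular not $c^\star$ itself, and it does not say how often an optimizer meets these traps. Theorem 2 covers first-order jamming. Whether higher-order jamming can occur at constant cosine with $O(D)$ points is not settled here.

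**Conclusion.** The number of vectors needed to jam to first order below a fixed acute angle is $D\exp((\log D)^{1/2+o(1)})$. Beyond this size, local optimality guarantees no fixed separation between classes, even when a nearly orthogonal configuration exists.

## A PROOF OF THE LOWER BOUND

This appendix does not use the notation of section 4.

### A.1 Proof of lemma 4

Suppose the neighbours of $t_i$ are all orthogonal to some $z\ne0$. Since $c(T)>0$, we can take $z$ not parallel to $t_i$. Moving $t_i$ alone along $\pm(z-\langle z,t_i\rangle t_i)$ changes all its contact cosines at the same rate, so one sign gives a motion. This motion is not a rotation: the other vectors span at least a hyperplane, and a nonzero skew matrix has rank at least $2$. Hence the neighbours of every vector span $\mathbb R^D$.

Let $A$ be a set of $s\le N/2$ vectors. If at least $sD/2$ contacts leave $A$, we are done. Otherwise each side contains a vector with fewer than $D/2$ neighbours on the other side. Each side therefore spans at least $d=\lceil D/2\rceil$ dimensions.

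For $d$-dimensional spaces $U,U'$, the kernel of $U\otimes U'\to\bigwedge^2\mathbb R^D$ is $\mathrm{Sym}^2(U\cap U')$. So the map $R\mapsto(\langle Rt_i,t_j\rangle)_{i\in A,\,j\notin A}$ on skew matrices has rank at least $d(d-1)/2\ge D^2/9$. If fewer than $D^2/9$ contacts left $A$, some $R$ would give zero on all of them but not on all cross pairs. Applying $R$ to $A$ alone would be a motion that is not a rotation. Finally, $D^2/9\ge sD^2/(5N)$. ∎

### A.2 Amplifying nearly maximal inner products

Put $\ell=\log(1/\delta)$ and $n=\lceil\ell^{\gamma/2}\rceil$. Asymptotics are for $\ell\to\infty$, and constants may depend on $\gamma$. The hypothesis of proposition 5 gives $e^{O(n\ell^2)}=N^{o(1)}$.

Call a set of vectors *admissible* if it has $N^{1-o(1)}$ elements, their norms are at most $e^{O(\ell)}$, and distinct elements have inner product at most $1$.

For independent random vectors, $\mathbb E\langle x,y\rangle^p=\langle\mathbb Ex^{\otimes p},\mathbb Ey^{\otimes p}\rangle$. Let primes denote independent copies. For even $p$ it follows that

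$$\big(\mathbb E\langle x,y\rangle^p\big)^2\le\mathbb E\langle x,x'\rangle^p\;\mathbb E\langle y,y'\rangle^p,\qquad \mathbb E\langle x,x'\rangle^p\le\big(2\,\mathbb E\langle x,x'\rangle_+^{p+1}\big)^{p/(p+1)}. \tag{4}$$

The second inequality uses $\mathbb E\langle x,x'\rangle^{p+1}\ge0$. Now let $x,y$ be uniform on admissible sets and let $p=O(n\ell)$ be even. Equal samples contribute at most $N^{-1+o(1)}$ to the moments on the right sides of (4), so

$$\mathbb E\langle x,y\rangle^p\le4. \tag{5}$$

**Lemma A.1.** *There is $\varepsilon_0(\gamma)>0$ with the following property. Let $A,B$ be admissible, and suppose a fraction at least $e^{-O(\ell)}$ of $A\times B$ has inner product at least $1-\varepsilon_0$. Then there are a subset $B_0\subset B$ of relative size at least $e^{-O(n\ell)}$ and a vector $u$ such that $\|u\|^2\le1.01$ and $\langle y,u\rangle\ge0.8$ on $B_0$.*

*Proof.* **One step.** Suppose a fraction at least $e^{-b}$ of $A\times B$ has inner product at least $1-\varepsilon$, where $1\le b=O(\ell)$ and $\varepsilon$ is a small constant. Call a pair *good* if its inner product is at least $1-10^5\varepsilon$. We find $B_1,B_2\subset B$, of relative size at least $e^{-O(n\ell)}$, between which good pairs have density at least $\exp(-0.004-10b/n)$.

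Let $p$ be the least even integer with $p\ge nb/\varepsilon$. Let $\bar y$ be the mean of independent samples $y_1,\dots,y_n$ from $B$. By Jensen's inequality, all $n$ products $\langle x,y_i\rangle$ are at least $1-\varepsilon$ with probability at least $e^{-nb}$. Thus $\mathbb E\langle x,\bar y\rangle^p\ge e^{-3\varepsilon p}$. As $\varepsilon p\ge n\to\infty$, inequalities (4) and (5) give

$$\mathbb E\langle\bar y,\bar y'\rangle_+^{p+1}\ge e^{-7\varepsilon p}.$$

Collisions $y_i=y_j'$ contribute at most $N^{-1+o(1)}$. Without collisions, all $\langle y_i,y'_j\rangle$ are at most $1$. So with probability at least $e^{-8\varepsilon p}$ there is no collision and $\langle\bar y,\bar y'\rangle\ge1-8\varepsilon$. On this event, all but $10^{-4}n^2$ of the pairs $(y_i,y_j')$ are good.

There are at most $e^{0.0011n^2}$ possible exceptional sets. Hence some fixed set of at least $(1-10^{-4})n^2$ index pairs is entirely good with probability $\tau\ge\exp(-0.0011n^2-9nb)$. List these pairs in order. One of them, say $(i,j)$, is good with probability at least $\exp(-0.002-10b/n)$ given that its predecessors are good.

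Once the other $2n-2$ samples are fixed, the predecessors confine $(y_i,y_j')$ to a possibly empty rectangle $B_1\times B_2$. Rectangles of measure below $10^{-3}\tau$ contribute at most $10^{-3}\tau$ to the probability that $(i,j)$ and its predecessors are good. That probability is at least $\tau$. One of the remaining rectangles therefore has the required density.

**Iteration.** Repeat the step with $(B_1,B_2)$ in place of $(A,B)$. After $O(1/\gamma)$ steps we can take $b=1$, and one more step gives density at least $0.995$. Choose $\varepsilon_0$ so that the final threshold is at least $0.99$.

By (5) with $p=4$ and Hölder's inequality, the remaining pairs contribute at least $-0.03$ to the mean inner product. So the means of the final two sets have inner product at least $0.95$. One of the sets then has a mean $u$ with $\|u\|^2\ge0.95$. On that set $\langle y,u\rangle\le1+o(1)$, and the average of $\langle y,u\rangle$ is $\|u\|^2$. Thus $\|u\|^2\le1.01$, and at least half of the set has $\langle y,u\rangle\ge0.8$. ∎

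### A.3 Proof of proposition 5

Suppose the statement fails. Cut space into slabs of width $\delta/4$ perpendicular to $e$. Only $O(\delta^{-2})$ of them are occupied. So two slabs, at distance at least $\delta/2$, contain sets $A,B$ joined by at least $\delta^6N^2$ contacts.

We maintain subsets $A,B$ of these slabs, an origin, and a set $E\subset A\times B$ of contacts of density at least $\rho$, such that

$$\|x\|^2+\|y\|^2\le2+\eta\qquad\text{for }(x,y)\in E.$$

Initially $\rho=\delta^6$ and $\eta=2\delta^{-2}$. Each round multiplies $\eta$ by $0.93$, divides $\rho$ by $8$, and shrinks the sets by a factor at most $e^{O(n\ell)}$. We stop when $\eta\le\delta^2/100$. This takes $O(\ell)$ rounds, so throughout $\rho\ge e^{-O(\ell)}$ and both sets have $N^{1-o(1)}$ elements.

**Equalizing norms.** Put $\varepsilon=\varepsilon_0/8$. Sort the endpoints of $E$ by squared norm into intervals of length $\varepsilon\eta$. There are at most $e^{O(\ell)}$ classes. We can therefore replace $A,B$ by two classes of relative size at least $e^{-O(\ell)}$ between which $E$ has density at least $\rho/2$.

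Put $\beta_A=\max_A\|x\|^2-1+\varepsilon\eta$, and define $\beta_B$ likewise. Distinct points of $A$ have inner product at most $\beta_A-\varepsilon\eta$. Since the sets are large, their means satisfy

$$0\le\|\bar x\|^2\le\beta_A-\varepsilon\eta/2,\qquad 0\le\|\bar y\|^2\le\beta_B-\varepsilon\eta/2. \tag{6}$$

So $A/\sqrt{\beta_A}$ and $B/\sqrt{\beta_B}$ are admissible. On $E$,

$$\beta_A+\beta_B-4\varepsilon\eta\ \le\ 2\langle x,y\rangle=\|x\|^2+\|y\|^2-2\ \le\ \beta_A+\beta_B. \tag{7}$$

If $\beta_A+\beta_B\le\eta/2$, the round is complete. Otherwise we may assume $\beta_B\ge\eta/4$, and (7) gives $\langle x,y\rangle\ge(1-\varepsilon_0)\sqrt{\beta_A\beta_B}$ on $E$.

**Moving the origin.** Keep the points of $B$ whose degree in $E$ is at least $\rho|A|/4$. They form at least a fraction $\rho/4$ of $B$. Lemma A.1 gives a subset $B_0$ of them and a vector $u$ with

$$\|u\|^2\le1.01\beta_B,\qquad\langle y,u\rangle\ge0.8\beta_B\quad\text{on }B_0.$$

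Distinct vectors of $B_0-u$ have inner product at most $0.41\beta_B$. Apply (5) with a large enough even $p=O(\ell)$. It shows that at most a fraction $\rho/8$ of $A\times B_0$ has $\langle x,y-u\rangle\ge0.9\sqrt{\beta_A\beta_B}$.

Remove those pairs. The remaining pairs of $E$ in $A\times B_0$ have density at least $\rho/8$ and satisfy $\langle x,u\rangle\ge0$. Moving the origin to $0.4u$ lowers $\|x\|^2+\|y\|^2$ on them by at least

$$0.64\beta_B-0.32\|u\|^2\ge0.3\beta_B\ge0.07\eta .$$

This completes the round.

After the last round, equalize norms once more. By (7), $\beta_A+\beta_B\le2\eta$. By (6), $\|\bar x-\bar y\|^2\le4\eta<\delta^2/4$. This contradicts the separation of the slabs. ∎

### A.4 Proof of theorem 2

Put $\delta=\exp(-(\log D)^{1/(2+\gamma)})$, $\Lambda=N/D$ and $c=c(T)$. It suffices to exclude the case $\Lambda\le\delta^{-1/8}$ and $c\ge\delta^{1/8}$.

The points $x_i=t_i/\sqrt{1-c}$ have minimum distance $\sqrt2$. By lemma 4, the contact graph is connected with minimum degree at least $D$. Its diameter is therefore at most $3\Lambda$, so proposition 5 applies. For a unit vector $e$ and $f_i=\langle e,x_i\rangle$, it gives

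$$\sum_{\text{contacts }\{i,j\}}(f_i-f_j)^2\le3\delta N^2 .$$

Cheeger's inequality (Mohar, 1989) bounds the left side below by $\frac{h^2}{2\Delta}\sum_i(f_i-\bar f)^2$, where $h$ is the edge expansion and $\Delta$ is the maximum degree. Here $h\ge N/(5\Lambda^2)$ and $\Delta\le N$. Hence $\sum_i(f_i-\bar f)^2\le150\,\delta\Lambda^4N$.

This holds for every $e$. So the mean of any $D$ or more of the $t_i$ is within $\sqrt{150\,\delta\Lambda^5}<c$ of the centroid $\bar t$. The mean of the neighbours of $t_i$ has inner product $c$ with $t_i$. Therefore $\langle t_i,\bar t\rangle>0$ for all $i$.

Now take $y_i=-\bar t+\langle\bar t,t_i\rangle t_i$. At every contact, $\dot s_{ij}=-(1-c)\langle\bar t,t_i+t_j\rangle<0$. This is a motion that is not a rotation, a contradiction. ∎

## B FUNCTIONS ON SPLIT POLYNOMIALS

We return to the notation of section 4. In appendices B and C, the letter $C$ denotes absolute constants that may change from line to line.

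Let $\mathcal U$ be a coset of $\mathcal M$ consisting of polynomials of degree $k$. Every member of $S\cap\mathcal U$ has $K$ roots in $\mathbb F_q$, where $K=k-r$ if $f_0$ divides the members of $\mathcal U$, and $K=k$ otherwise. Write $\mathbb E_S$ for the mean over $S\cap\mathcal U$.

We consider functions $F=\sum_{\chi\in\Omega}F_\chi\chi$, and write $|F|$ for the Euclidean norm of the coefficients. On polynomials with $K$ roots, $\sum_\Omega\chi=q(K-1)$. We use this identity to represent constants in the same form. Put $\Omega_0=\Omega\cup\{1\}$.

For a character $\lambda$ of $\mathcal G$, let $\mathcal T_\lambda$ be the span of the pairs $(\chi,\pm\chi')$ with $\chi,\chi'\in\Omega_0$ and $\chi=\pm\lambda\chi'$ on $\mathcal U$. These are the obvious solutions of $F=\lambda G$.

**Lemma B.1.** *For large $D$, the density $\rho$ of $S$ in $\mathcal U$ is at least $1/q$. Moreover:*

(i) $\big|\mathbb E_S\chi-\frac{K-1}{q-1}\big|\le q^{-r}$ *for every* $\chi\in\Omega$;

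(ii) $\mathbb E_SF^2\ge q^{-C}|F|^2$;

(iii) $\mathbb E_S(F-\lambda G)^2\ge q^{-C}\,\mathrm{dist}((F,G),\mathcal T_\lambda)^2$ *for every character $\lambda$.*

*Proof.* Divide by the leading coefficient, and also by $f_0$ if $K=k-r$. This permutes $\Omega$ and takes characters to characters. We now have monic products $h$ of $K$ distinct linear factors, conditioned to have a given unit residue modulo $f_1$. Here $f_1=f_0$ if $K=k$, and $f_1=1$ otherwise.

**Step 1: equidistribution.** Two monic polynomials are *equivalent modulo $(f,e)$* if they are congruent modulo $f$ and share the $e$ coefficients after the leading one. The classes coprime to $f$ form a multiplicative group of order at most $q^{e+\deg f}$. Extend its characters by $0$ to the other classes. Weil's bound for these characters (Hayes, 1965; Rhin, 1972) states that every nontrivial one satisfies

$$\Big|\sum_{a\in\mathbb F_q}\varphi(X-a)\Big|\le(e+\deg f)\sqrt q .$$

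Suppose $e+\deg f\le10r$. Since $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$, the polynomial $\prod_a(1+\varphi(X-a)z)$ has modulus at most $\exp(10r+1)$ on the circle $|z|=q^{-1/2}$.

Let $49r\le K'\le k$. There are at least $(q/2k)^{K'}$ monic products of $K'$ distinct linear factors coprime to $f$. By Cauchy's estimate, the mean of $\varphi$ over them has modulus at most

$$\exp(10r+1)\,(2k/\sqrt q)^{K'}\le q^{-16r}.$$

These products are therefore equidistributed among the coprime classes, with relative error at most $q^{-6r}$. Taking $(f,e)=(f_1,0)$ gives $\rho\ge1/(4K!)\ge1/q$.

**Step 2: large conductor.** Say that $\lambda$ has *conductor at most $d$* if, on monic polynomials of degree $K$, it depends only on the class modulo some $(f,e)$ with $e+\deg f\le d$. Conductors are subadditive under products.

Suppose $\lambda$ has conductor greater than $d=6r$. Consider the matrix $\lambda(p_1p_2)$, indexed by polynomials with $\deg p_1<d$ and $\deg p_2<K-d$. A constant row at $p_1=f\ne0$ would give conductor at most $d$, with $e=d-\deg f$. So the rows are distinct characters, and the matrix has norm $q^{(K-d)/2}$.

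Generate an unconditioned $h$ as $(X^d+p_1)(X^{K-d}+p_2)$, by splitting $\mathbb F_q$ into random halves and choosing the roots of each factor in its own half. Given the halves, $p_1$ and $p_2$ are independent and uniform on sets whose densities have product at least $(2k)^{-k}\ge q^{-2}$. The norm bound gives $|\mathbb E\lambda(h)|\le q^{1-3r}$.

Now suppose $\lambda$ has conductor greater than $8r$. Then $\lambda\chi\chi'\theta$ has conductor greater than $6r$, for all $\chi,\chi'\in\Omega_0$ and every additive character $\theta$ modulo $f_1$. The residue condition has probability at least $q^{-r}/2$. Expanding its indicator in the characters $\theta$ gives

$$|\mathbb E_S\lambda\chi\chi'|\le q^{-r}.$$

For these $\lambda$, (iii) will follow from (ii).

**Step 3: a model for small conductor.** Let $\lambda$ have conductor at most $8r$. Choose a modulus $(f,e)$ for it with $f_1\mid f$ and $e+\deg f\le9r$.

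Choose independently a uniform $K$-set $R\subset\mathbb F_q$, a uniform unit $\upsilon$ modulo $f\cdot(X^q-X)$, and $e$ uniform top coefficients. Put $h^*=\upsilon\prod_{a\in R}(X-a)$, and condition on the prescribed residue modulo $f_1$. Both $\lambda$ and the characters in $\Omega$ are defined in this model. The vector of values of $h^*$ is uniform on

$$\Sigma=\{u\in\mathbb F_q^{\,q}:u\text{ has exactly }K\text{ zeros}\}.$$

Fix two points $a,a'$. Condition on which roots of $f\cdot(X-a)(X-a')$ are roots of $h$, and apply step 1 to the remaining factors of $h$. This shows that $h$ and $h^*$ have the same law modulo $(f\cdot(X-a)(X-a'),e)$, up to relative error $O(q^{-6r})$. A relative error of this order survives the conditioning modulo $f_1$.

Thus the means of $\chi\chi'$ and $\lambda\chi\chi'$, for $\chi,\chi'\in\Omega_0$, differ from their model values by at most $q^{-r}$. The model mean of $\chi\in\Omega$ is $(K-1)/(q-1)$, which proves (i).

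In (iii) we may assume that $(F,G)$ is orthogonal to $\mathcal T_\lambda$, because its elements solve $F=\lambda G$ exactly in both settings. Since $r\to\infty$, it remains to prove (ii) and (iii) in the model.

**Step 4: proof of (ii).** Hamming balls of radius $3$ in $\Sigma$ all have the same size, at most $q^6$. By averaging, any function $H$ is bounded by $2q^3\|H\|_2$ on the ball about $u$, for at least three quarters of the centres $u$.

Write $F=\sum_aF_a(u_a)$, and suppose $F$ is bounded by $\delta$ on one such ball. Compare its values after changing one nonzero entry, or after moving one zero to another position. This shows that all the differences $F_a(x)-F_a(0)$, $x\ne0$, agree up to $O(\delta)$. Hence all the coefficients $F_\chi$ are within $O(\delta)$ of one number $\beta$. The value at the centre is $\beta q(K-1)+O(q^2\delta)$, so $\beta=O(q\delta)$. This proves (ii).

**Step 5: characters not determined by the values.** By the Chinese remainder theorem, $\lambda$ is a sign times a product of additive characters: one of the top coefficients, and one for each prime power $\pi^v$ exactly dividing $f$. Given the value vector, these components of $h^*$ are independent, with the following laws.

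- The top coefficients are uniform.
- At $\pi=f_1$, the component is uniform on a coset of the multiples of $\pi$.
- At any other nonlinear $\pi$, it is a uniform unit.
- At a linear $\pi$ with nonzero value, it is uniform on a coset of the multiples of $\pi$. With value zero, it is $\pi$ times a uniform unit.

Suppose some factor of $\lambda$ is nontrivial in the first or third case, or nontrivial on the multiples of $\pi$ in the second or fourth. Its conditional mean then has modulus at most $1/(q-1)$. So $|\mathbb E\lambda FG|\le\|F\|_2\|G\|_2/(q-1)$, and (iii) follows from (ii).

Otherwise $\lambda=\pm\prod_{a\in J}\chi_a$, both on $\mathcal U$ and in the model. Here $|J|\le9r$ and $\chi_a\in\Omega$ belongs to the point $a$.

**Step 6: products of evaluations.** If $J$ is empty, (iii) is (ii) applied to $F\mp G$. Otherwise put $\delta=\|F-\lambda G\|_2$, and write $\approx$ for equality up to $q^C\delta$. Choose a centre in $\Sigma$ with no zero in $J$, on whose ball $F\approx\lambda G$.

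Changing one nonzero entry in $J$ can flip $\lambda$. So the increments of $F$ and $G$ under a change of at most two entries outside $J$ satisfy $\Delta F\approx\pm\Delta G$ with both signs. Both increments are thus $\approx0$. As in step 4, the parts of $F$ and $G$ outside $J$ are then approximately affine in the number of zeros there. That number is $K$ minus the number of zeros in $J$. Up to uniform error $q^C\delta$, we may therefore assume that $F$ and $G$ are sums of functions of single entries in $J$.

If $|J|=1$, then $(\lambda G,G)\in\mathcal T_\lambda$.

Let $|J|\ge2$, and take distinct $a,a'\in J$. Compare two entries $x,x'$ at $a$ with $\chi_a(x)=\chi_a(x')$, compensating outside $J$ if one of them is zero. Doing so for both signs of $\chi_{a'}$ gives $G_a(x)\approx G_a(x')$. Hence

$$G\approx\beta_0+\sum_{a\in J}\beta_a\chi_a .$$

The mixed second difference of $F$ under flips at $a$ and $a'$ vanishes. The same difference of $\lambda G$ gives

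$$\beta_0+\sum_{b\in J\setminus\{a,a'\}}\beta_b\chi_b\approx0 .$$

If $|J|=2$, then $G\approx\beta_a\chi_a+\beta_{a'}\chi_{a'}$. If $|J|\ge3$, a further flip at $b$ gives $\beta_b\approx0$ for every $b$, and so $G\approx0$.

In every case $G\approx G_0$ for some $(F_0,G_0)\in\mathcal T_\lambda$. Applying (ii) to $G-G_0$ and $F-F_0$ proves (iii). ∎

## C SMALL CELLS THAT STILL LOCK

### C.1 Choosing $M$

Let $M_0=\{f_0p:\deg p\le3\}$. On any coset of $M_0$, the values at any four points are independent and uniform.

Put $\varepsilon=q^{-C_1}$ for a large absolute constant $C_1$. The constants $C$ below do not depend on $C_1$, and $q^{-r}\le\varepsilon$ for large $D$. Let $M$ be the union of $\lceil q^2\varepsilon^{-2}\rceil$ independent random cosets of $M_0$ in $\mathcal M$. With probability $1-o(1)$ they are distinct.

There are at most $4|\mathcal G|^4$ products of a character of $\mathcal G$ with at most three translates of $\mathbf 1_S$. By Hoeffding's inequality, we can fix $M$ so that:

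> (∗) Each such product has mean over $M$ within $\varepsilon$ of its mean over $\mathcal M$.

On every cell, $\mathbb Ew=0$ and $\mathbb Eww^\top=I/q$ hold exactly. In particular each cell affinely spans $W$, and each layer affinely spans $Z$.

**Lemma C.1.** *If $Bw+b=\tau(w)w$ on a cell, then $\tau$ is constant, $B=\tau I$ and $b=0$.*

*Proof.* Work on a coset of $M_0$. For every $\chi\in\Omega$, the function $\tau\chi$ lies in the span of $\Omega_0$. So any character $\theta$ in the Fourier support of $\tau$ has $\theta\chi\in\Omega_0$ for all $\chi\in\Omega$. Thus $\theta$ involves at most two evaluation points. Taking $\chi$ at a third point and using four-wise independence gives $\theta=1$. Hence $\tau$ is constant on this coset. The coset affinely spans $W$, which gives the claim. ∎

### C.2 One pair of cells

Let $V,V'$ be cells in consecutive layers, and let $K$ be as in appendix B. Their contacts are the pairs with $\langle w,w'\rangle=K-1$. A function is *bi-affine* if it is affine in each of its two arguments.

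**Lemma C.2.** (i) *The neighbours of any $w$ in the other cell span $W$.*

(ii) *If $\langle y(w),w'\rangle+\langle y'(w'),w\rangle=0$ on all contacts, then $\langle y(w),w'\rangle$ agrees on contacts with a bi-affine function.*

(iii) *The contacts carry positive weights, with row and column sums $1$, under which the mean neighbour of each $w$ in either cell is $\frac{K-1}{q-1}w$.*

*Proof.* Let $\mathcal V,\mathcal V'$ be the full cosets of $\mathcal M$ that contain $V,V'$. For a pair $\mathbf y=(y,y')$ of $W$-valued functions, put

$$\Psi_{\mathbf y}(g,g')=\langle y(g),w_{g'}\rangle+\langle y'(g'),w_g\rangle,\qquad Q(\mathbf y)=\mathbb E_{g,g'}\,\mathbf 1_S(g+g')\,\Psi_{\mathbf y}^2 .$$

Means and mean-square norms are over $\mathcal V,\mathcal V'$. A subscript $M$ indicates that they are over $V,V'$. Let $\mathcal T$ be the space of pairs of the form (2), with $w,w',K-1$ in place of $z,z',\kappa$. For these pairs $\Psi_{\mathbf y}$ vanishes on contacts.

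**The full cosets.** Let $\Gamma(g)=\mathbb E_{g'}\mathbf 1_S(g+g')\,w_{g'}w_{g'}^\top$. This is a fixed matrix conjugated by $\mathrm{diag}(\chi(g))$. Lemma B.1(ii) gives $\Gamma(g)\succeq q^{-C}I$.

Choose one extension $\lambda$ to $\mathcal G$ of each character of $\mathcal M$, and expand

$$y(g)_\chi=\sum_\lambda\chi(g)\lambda(g)F_{\lambda,\chi},\qquad y'(g')_\chi=-\sum_\lambda\chi(g')\lambda(g')G_{\lambda,\chi}.$$

Averaging over $g$ with $h=g+g'$ fixed gives

$$Q(\mathbf y)=\frac\rho q\sum_\lambda\mathbb E_S(F_\lambda-\lambda G_\lambda)^2 .$$

For a generator $(\chi,\pm\chi')$ of $\mathcal T_\lambda$, the function $\langle y(g),w_{g'}\rangle$ is a multiple of $\chi'(g)\chi(g')$ on contacts, so it is bi-affine. Since neighbours in the full cosets span $W$, the corresponding $\mathbf y$ lies in $\mathcal T$. Lemma B.1(iii) now gives

$$Q(\mathbf y)\ge q^{-C}\,\mathrm{dist}(\mathbf y,\mathcal T)^2. \tag{8}$$

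**The sample.** By (∗), $\|\Gamma_M(g)-\Gamma(g)\|\le q^C\varepsilon$. This proves (i). The symmetric operator $P$ of the form $Q_M$ has first component

$$(P\mathbf y)(g)=\Gamma_M(g)y(g)+H(g),\qquad H(g)=\mathbb E_{g'\in V'}\mathbf 1_S(g+g')\langle y'(g'),w_g\rangle w_{g'}. \tag{9}$$

Let $\mathbf y$ be defined on the cells, orthogonal to $\mathcal T$, with $\|\mathbf y\|_M=1$. Define $\tilde y=-\Gamma^{-1}H$ on all of $\mathcal V$, and define $\tilde y'$ symmetrically. Since $\|P\mathbf y\|_M^2\le q^CQ_M(\mathbf y)$, we have

$$\|\tilde{\mathbf y}-\mathbf y\|_M^2\le q^C(Q_M(\mathbf y)+\varepsilon).$$

Each coordinate of $\tilde{\mathbf y}$ is a combination of characters times single translates of $\mathbf 1_S$, and the absolute values of its coefficients sum to at most $q^C$. Applying (∗) in $g$ and then in $g'$ gives $Q(\tilde{\mathbf y})\le Q_M(\tilde{\mathbf y})+q^C\varepsilon$. By (8), the projection $\mathbf y_0$ of $\tilde{\mathbf y}$ onto $\mathcal T$ satisfies

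$$\|\tilde{\mathbf y}-\mathbf y_0\|^2\le q^C(Q_M(\mathbf y)+\varepsilon).$$

The coordinates of $\mathbf y_0$ involve at most $q^C$ characters, with coefficients at most $q^C$. So (∗) gives the same bound in $\|\cdot\|_M$. Altogether, $1\le q^C(Q_M(\mathbf y)+\varepsilon)$.

For large $C_1$ it follows that $\ker P=\mathcal T$ and that all other eigenvalues of $P$ are at least $q^{-C}$. This proves (ii).

**The weights.** Define

$$d(g)=\rho\,\frac{K-1}{q-1}\,w_g-\mathbb E_{g'\in V'}\mathbf 1_S(g+g')w_{g'},$$

and define $d'$ symmetrically. By lemma B.1(i) and (∗), both are uniformly at most $q^C\varepsilon$.

The pair $\mathbf d=(d,d')$ is orthogonal to every $\mathbf y\in\mathcal T$. Indeed, the second terms contribute $-\mathbb E_M\mathbf 1_S\Psi_{\mathbf y}=0$. The first terms contribute a multiple of $\mathrm{tr}A-\mathrm{tr}A^\top=0$, by the exact moments of the cells.

Hence $P\mathbf y=\mathbf d$ has a solution with $\|\mathbf y\|_M\le q^C\varepsilon$. By (9), this solution is also uniformly at most $q^C\varepsilon$. The weights $(1+\Psi_{\mathbf y})/(\rho|M|)$ on contacts are then positive. Under them, the weighted sum of the neighbours of $w$ is $\frac{K-1}{q-1}w$. Taking the inner product with $w$ shows that the weights at $w$ sum to $1$. ∎

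### C.3 Proof of proposition 6

**(i)** Write $Bz+b=\tau(z)z$, and apply lemma C.1 to the $W$-component on each cell. It shows that $\tau$ is constant on the cell and that the $W$-to-$W$ block of $B$ is $\tau I$. So $\tau$ is the same on all cells. Since the layer affinely spans $Z$, we get $B=\tau I$ and $b=0$.

**(ii)** For the cells $V_{\nu,j}$ and $V_{\nu+1,l}$, multiply the weights of lemma C.2 by $p$ if $j=l$, and by $(1-p)/(m-1)$ otherwise. The mean neighbour of $(w,\sqrt r\,v_j)$ is then

$$\Big(\frac{k-1-rp}{q-1}\,w,\ \ \Big(p-\frac{1-p}{m-1}\Big)\sqrt r\,v_j\Big).$$

The first factor is the larger at $p=0$ and the smaller at $p=1$. So the two agree for some $p\in(0,1)$. Taking the inner product with $z$ identifies their common value as $\kappa/\zeta=\mu$.

**(iii)** On contacts between cells $j$ and $l$, a constant can be absorbed into a multiple of $\langle w,w'\rangle=K-1$. So lemma C.2(ii) gives a bi-affine function $\Phi_{jl}(w,w')$ that equals $\langle y(z),z'\rangle$ on these contacts. By adding a multiple of $\langle w,w'\rangle-(K-1)=\langle z,z'\rangle-\kappa$, we make its bilinear part traceless.

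Fix $z$ in cell $j$. By lemma C.2(i), there is a number $\tau_l(z)$ with

$$\langle y(z),z'\rangle-\Phi_{jl}(w,w')=\tau_l(z)\big(\langle z,z'\rangle-\kappa\big)$$

for every $z'$ in cell $l$, whether or not it touches $z$. Comparing gradients in $w'$ shows that $(\tau_l-\tau_{l'})w$ is affine in $w$, with traceless linear part. Lemma C.1 gives $\tau_l=\tau_{l'}=:\tau$.

The functions $\Phi_{jl}$ therefore combine into one function on all of $Z_\nu\times Z_{\nu+1}$,

$$\Phi(z,z')=\langle y(z),z'\rangle-\tau(z)\big(\langle z,z'\rangle-\kappa\big),$$

and it is affine in $z'$. The same argument with $y'$ shows that it is affine in $z$. Write

$$\Phi=\langle A_0z,z'\rangle+\langle b,z'\rangle-\langle b',z\rangle+d .$$

Comparing coefficients in $z'$ gives $y(z)-\tau z=A_0z+b$ and $\kappa\tau=d-\langle b',z\rangle$. This is the first formula in (2), with $A=A_0+(d/\kappa)I$. The second follows in the same way. ∎

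## D THE NECKLACE IS JAMMED

### D.1 Proof of theorem 1

Section 4.2 gives the size and the cosine, and proposition 6(i) shows that the necklace spans $\mathbb R^D$. Let $Y=(Y^P,Y^Z)$ be a motion, split along $\mathbb R^2\oplus Z$.

**A positive stress.** Give the short contacts the weights of proposition 6(ii). Give each long contact the weight

$$\omega_0=\frac{\cos\phi-\mu}{1-\cos(2\pi/n)}>0 .$$

The weighted sum of the neighbours of $(\alpha p_\nu,z)$ is

$$2\big((\cos\phi+\omega_0\cos(2\pi/n))\,\alpha p_\nu,\ (\mu+\omega_0)\,z\big),$$

which is parallel to that point. So the weighted sum of all $\dot s_{ij}$ is zero. Hence $\dot s_{ij}=0$ at every contact.

**Short contacts.** Apply proposition 6(iii) to the functions $Y^Z+\alpha\langle Y^P,p_{\nu\pm1}\rangle z/\kappa$. On layer $\nu$ we obtain

$$Y^Z+\frac{\alpha\langle Y^P,p_{\nu+1}\rangle}\kappa z=A_\nu z+b_\nu-\frac{\langle b'_{\nu+1},z\rangle}\kappa z,$$

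$$Y^Z+\frac{\alpha\langle Y^P,p_{\nu-1}\rangle}\kappa z=-A_{\nu-1}^\top z+b'_\nu-\frac{\langle b_{\nu-1},z\rangle}\kappa z .$$

Subtract these and use proposition 6(i). It gives $b'_\nu=b_\nu$, and it shows that $A_\nu+A_{\nu-1}^\top$ is scalar. So the skew parts of the $A_\nu$ are equal. Their traceless symmetric parts alternate in sign, and vanish because $L$ is odd.

After subtracting a rotation of $Z$, we have $A_\nu=(d_\nu/\kappa)I$ and $Y^Z=b_\nu+\sigma z$, where the scalar $\sigma$ depends on the point. Write $\alpha Y^P=u\,p_\nu+v\,p_\nu^\perp$, with $p_\nu^\perp=(-\sin\nu\phi,\cos\nu\phi)$. Tangency gives $u+\zeta\sigma+\langle b_\nu,z\rangle=0$. Eliminating $\sigma$ from the two equations above yields

$$\begin{aligned}2(\cos\phi-\mu)\,u&=d_\nu-d_{\nu-1}-\langle b_{\nu+1}+b_{\nu-1}-2\mu b_\nu,z\rangle,\\ 2\sin\phi\;v&=d_\nu+d_{\nu-1}-\langle b_{\nu+1}-b_{\nu-1},z\rangle .\end{aligned}\tag{10}$$

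Thus the sequences $(b_\nu)$ and $(d_\nu)$ determine $Y$.

**Long contacts.** Let $u',v'$ be the values at the same $z$ in layer $\nu+q-1$. The contact equation is

$$\tan(\pi/n)\,(u+u')+(v'-v)=0 .$$

Substitute (10). Since $Z_\nu$ affinely spans $Z$, the equations for $b$ and $d$ separate.

Consider a Fourier mode $e^{i\nu\theta}$ with $\theta\in\phi\mathbb Z$, and put $\Theta=\tan((q-1)\theta/2)/\tan(\pi/n)$. The mode can occur in $b$, respectively in $d$, only if

$$\Theta\,\frac{\sin\theta}{\sin\phi}=\frac{\cos\theta-\mu}{\cos\phi-\mu},\qquad\text{respectively}\qquad\Theta=-\frac{\sin\phi\,\tan(\theta/2)}{\cos\phi-\mu}. \tag{11}$$

Since $(q-1)\theta/2$ is a multiple of $\pi/n$, either $\Theta=0$ or $|\Theta|\ge1$. Also $\phi,\mu\to0$, uniformly in $n$. Angles below are taken modulo $2\pi$.

- At the four angles $\pi\pm\phi/2$ and $\pi\pm3\phi/2$, we have $|\Theta|\ge\cot(3\pi/2n)\cot(\pi/n)>7$. Either equation in (11) would give $|\Theta|\le4+o(1)$. These modes do not occur.
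- At any other angle, $|\tan(\theta/2)|\le4/(5\phi)$. The equation for $d$ then gives $|\Theta|<1$. Hence $\Theta=0$ and $\theta=0$.
- If in addition $\theta\notin\{0,\pm\phi\}$, then $|\sin\theta|\ge\sin2\phi$, and the equation for $b$ forces $\Theta=0$. At $\theta=0$ we have $\Theta=0$ as well. In both cases that equation gives $2\cos\theta=2\mu$. This is impossible, because $2\cos\theta$ is an algebraic integer and $2\mu$ is a rational number in $(0,1)$.

So $d$ is constant, and $b$ has only the modes $\pm\phi$. The motions thus lie in a space of dimension at most

$$\binom{D-2}2+2(D-2)+1=\binom D2 .$$

The rotations of a spanning code already have this dimension. Every motion is therefore a rotation. ∎

### D.2 Proof of corollary 3

Choose an odd $n\ge11$ with $\cos(2\pi/n)>c_0$. Let $T$ be the code of theorem 1. It has $N_0\le N$ points for large $D$, and $c(T)>\max(c_0,\frac12)$.

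**Linear growth.** Let $T'$ be close to the rotation orbit of $T$, and rotate it so that $T$ is the nearest point of the orbit. Then $T'=T+Y+O(\|Y\|^2)$, with $Y$ tangent and orthogonal to the rotations. Over such unit vectors $Y$, the continuous function $\max_{\text{contacts}}\dot s_{ij}$ is positive, so it has a positive minimum. Hence $c(T')-c(T)$ is at least a constant times the distance from the orbit. In particular, there are a compact neighbourhood of the orbit and $\sigma>0$ such that $c(T')\ge c(T)$ in the neighbourhood and $c(T')\ge c(T)+\sigma$ on its boundary.

**A spurious minimum.** Take any level $c$ with

$$\max\big(c_0,\tfrac12,\ c(T)-\sigma/N_0\big)<c<c(T).$$

Without its normalizing factor, the loss is below $\sigma^2$ at $T$ and above $\sigma^2$ on the boundary of the neighbourhood. It is positive throughout the neighbourhood. So it has a local minimizer of positive loss in the interior.

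**More vectors.** A cap $\{x:\langle x,e\rangle>s\}$ has normalized measure at most $e^{-Ds^2/2}$ (Ball, 1997). Starting from $T$, or from the minimizer just found, we can therefore add vectors one at a time until there are $N\le e^{D/8}$, each with cosine at most $\frac12$ to all earlier ones. The new pairs are inactive in a neighbourhood, so both kinds of local optimality persist.

The same greedy choice, started from the empty set, gives $c^\star(N,D)\le\sqrt{2\log N/D}\le\frac12<c$. Thus $\mathcal L_c$ also has a zero. ∎
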